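# ON THE UNIQUENESS OF THE OPTIMAL BANDWIDTH FOR KERNEL ESTIMATION OF A BELL-SHAPED DENSITY

Claude

*Autonomous unpublished manuscript*

*Abstract:* The exact mean integrated squared error of a kernel density estimator is known to have a minimizer under mild conditions. We show that the minimizer is unique, for every sample size, when the density is square integrable and bell-shaped (convex, then concave, then convex) and the kernel is a continuous scale mixture of Epanechnikov kernels, as the Gaussian, Epanechnikov, biweight and triangular kernels are. The error is then strictly convex in the reciprocal of the bandwidth. The key fact is that the difference of two independent observations from such a density is itself a scale mixture of Epanechnikov laws. Under the conditions that give existence, uniqueness can fail for unimodal densities, and also for bell-shaped ones if the kernel is of higher order, uniform or tricube. In the setting of the uniqueness theorem, if the concave part of the density is a proper interval and the kernel has a finite fourth moment, missing the optimal bandwidth by a factor $\rho$ multiplies the error asymptotically by at least $(\rho+\rho^{-1})/2$. This bound is sharp.

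*Key words and phrases:* Bell-shaped density, Epanechnikov kernel, kernel density estimator, mean integrated squared error, optimal bandwidth, scale mixture.

## 1. Introduction

Much of the theory of kernel smoothing is organized around a single number, the optimal bandwidth. Let $X_1,\ldots,X_n$ be independent real observations with density $f$, and consider the estimator

$$f_{n,h}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),$$

where $h>0$ and $K_h(x)=K(x/h)/h$. In this paper a kernel is an even integrable function with integral one, and all densities and kernels are square integrable. We write $R(\psi)=\int\psi^2$ and $\varphi_\psi(t)=\int e^{itx}\psi(x)dx$. An optimal bandwidth is a global minimizer on $(0,\infty)$ of the mean integrated squared error (MISE)

$$M_{f,n}(h)=E_f\int[f_{n,h}(x)-f(x)]^2dx.$$

Chacón, Montanero, Nogales and Pérez (2007) settled the question of existence. They proved that, if

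$$K\text{ is bounded, continuous at zero, and }R(K)<2K(0),\tag{1}$$

then $M_{f,n}$ is continuous, tends to $\infty$ as $h\to0$ and to $R(f)$ as $h\to\infty$, and attains a minimum smaller than $R(f)$. They denoted a minimizer by $h_{0,n}(f)$ and studied its limit. Their theorem does not say whether this symbol stands for one number or for several. We therefore ask: is there a condition on the shape of $f$, visible in its graph, that makes the optimal bandwidth unique for every sample size?

The asymptotic MISE has a single minimizer, for smooth densities and also for piecewise smooth ones (van Eeden (1985)), but this gives no information for a given $n$. What is known about the exact MISE is mostly negative. Marron and Wand (1992) computed it for normal mixtures and found that it can have several local minima. For the sinc kernel, the stationary points are the solutions of $|\varphi_f(1/h)|^2=1/(n+1)$, and Glad, Hjort and Ushakov (2007) point out that several of them may be optimal. That equation yields uniqueness when $|\varphi_f|$ is strictly decreasing, but it is special to the sinc kernel. Multiple minima of cross-validation criteria were studied by Hall and Marron (1991) and, for ridge regression, by Stephenson, Frangella, Udell and Broderick (2021). We know of no earlier result that derives uniqueness of the exact optimal bandwidth from the shape of the density.

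The obvious candidate, unimodality, turns out to be insufficient. What works is the same restriction on the next derivative: $f$ should have at most two inflections. Section 2 contains this uniqueness theorem, the probabilistic result behind it, and counterexamples when the assumptions on the density or on the kernel are relaxed. Section 3 shows that, under two further conditions, the minimum remains well separated as $n\to\infty$, with no smoothness assumption. The proofs are collected in Section 4.

## 2. Uniqueness of the Optimal Bandwidth

Let $\bar f(x)=f(-x)$ and let $g=f*\bar f$ be the density of $X_1-X_2$. It is even and continuous, with $g(0)=R(f)$. Put

$$L=2K-K*K,\qquad L_n=2K-\frac{n-1}{n}K*K=\frac2nK+\frac{n-1}{n}L.$$

The standard formulas for the MISE and the integrated squared bias $B_f$ (see Chacón et al. (2007)) can be written as

$$M_{f,n}(h)=B_f(h)+\frac{R(K)}{nh}-\frac{R(K_h*f)}n=R(f)+\frac{R(K)}{nh}-\int L_n(u)g(hu)du,\tag{2}$$

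$$B_f(h)=\int L(u)[g(0)-g(hu)]du=\frac1{2\pi}\int|\varphi_f(t)|^2[1-\varphi_K(th)]^2dt.\tag{3}$$

We call $f$ *bell-shaped* if there are points $z_1\le z_2$ such that $f$ is convex on $(-\infty,z_1)$, concave on $(z_1,z_2)$ and convex on $(z_2,\infty)$. When $z_1<z_2$ we also require $f(z_1-)\le f(z_1+)$ and $f(z_2-)\ge f(z_2+)$, which is automatic if $f$ is continuous.

No symmetry, smoothness or tail condition is involved. The class contains the normal, Student, logistic, Gumbel, lognormal, Laplace, Pareto, uniform and triangular densities, the square integrable gamma and Weibull densities, and the beta densities with both parameters at least one. The term is also used for the stronger property that $f^{(k)}$ changes sign exactly $k$ times for every $k$. Kwaśnicki (2020) proved that property for all stable densities, so these are included too.

The relevant kernels are built from the Epanechnikov kernel $Q(x)=\frac34(1-x^2)_+$. Let $\mathcal E$ be the class of even densities $p$ for which $s\mapsto p(\sqrt s)$ is convex on $(0,\infty)$. Such a convex function must decrease to zero, so it is a mixture of the functions $s\mapsto(r-s)_+$ (Williamson (1956)). Hence $p\in\mathcal E$ if and only if

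$$p(x)=\int Q_a(x)\,\nu(da),\qquad x\ne0,\tag{4}$$

for some probability measure $\nu$ on $(0,\infty)$. For a continuous, piecewise smooth $p$, one only has to check that $-p'(x)/x$ is nonincreasing on $(0,\infty)$. Thus $\mathcal E$ contains the Epanechnikov, biweight, triweight, triangular, cosine, Gaussian, logistic and Laplace kernels. Every continuous $K\in\mathcal E$ satisfies (1), because $R(K)\le K(0)$.

**Theorem 1.** *Let $K\in\mathcal E$ be continuous. Let $f$ be bell-shaped or, more generally, such that $f*\bar f\in\mathcal E$. The following assertions hold.*

(a) *For every $n\ge1$, the function $\lambda\mapsto M_{f,n}(1/\lambda)$ is continuously differentiable and strictly convex on $(0,\infty)$. The MISE has exactly one stationary point $h_{0,n}(f)$, and this is the unique optimal bandwidth.*

(b) *The sequence $\{h_{0,n}(f)\}_n$ is strictly decreasing.*

In particular, the exact optimal bandwidth can be found by bisection, and every additional observation calls for less smoothing. The words "more generally" are justified by the next result, which does not involve any kernel.

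**Theorem 2.** *If $f$ is bell-shaped, then $g=f*\bar f$ belongs to $\mathcal E$. If moreover $z_1<z_2$, then $g$ is differentiable and $-g'$ is concave on $(0,(z_2-z_1)/2)$.*

Hodges and Lehmann (1954) proved that $X_1-X_2$ is unimodal whenever $f$ is, although convolutions do not preserve unimodality in general (see Dharmadhikari and Joag-Dev (1988)). Theorem 2 is a second-order counterpart of their result. Indeed, $Q_a$ is the density of one coordinate of a point uniformly distributed in the centered ball of radius $a$ in $\mathbb R^3$. So the theorem says that, however skewed a bell-shaped density is, $X_1-X_2$ is distributed as a coordinate of a spherically symmetric unimodal vector in three dimensions.

This description also shows that $\mathcal E$ is closed under convolution, since the volume common to two balls is a nonincreasing function of the distance between their centers. Consequently, Theorem 1 applies to every finite convolution of bell-shaped densities and members of $\mathcal E$. This covers normal scale mixtures, which may have many inflections.

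The following theorem shows what happens outside these classes.

**Theorem 3.** *Let $K$ satisfy* (1) *and let $\rho>1$. In each of the following cases there is a density $f$ of the stated type, depending on $n$, for which $M_{f,n}$ has two global minimizers whose ratio is at least $\rho$.*

(a) *$1-\varphi_K(t)=o(t)$ as $t\to0$, $n$ is any sufficiently large integer, and $f$ is infinitely differentiable and unimodal.*

(b) *$1-\varphi_K(t)=o(t^2)$ as $t\to0$, $n$ is any sufficiently large integer, and $f$ is infinitely differentiable, bell-shaped and log-concave.*

(c) *$K(x)=K(0)+o(x^2)$ as $x\to0$, $n\ge2$ is arbitrary, and $f$ is a mixture of two Laplace densities centered at zero, hence bell-shaped.*

Among the kernels satisfying (1), part (a) covers all those with a finite first absolute moment, so "bell-shaped" cannot be replaced by "unimodal" in Theorem 1. Part (b) covers the kernels of order greater than two and the superkernels, for which $\varphi_K=1$ near the origin. Part (c) covers the uniform kernel and the tricube kernel $\frac{70}{81}(1-|x|^3)_+^3$, two common nonnegative kernels missing from the list above. We do not know whether log-concavity of $f$ is enough for uniqueness with the kernels of Theorem 1.

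The condition on the kernel in part (a) cannot be weakened to $O(t)$, as the next example shows.

**Example 1.** Let $K$ be the Cauchy kernel, so that $\varphi_K(t)=e^{-|t|}$, and let $f$ be any unimodal density. By the theorem of Hodges and Lehmann, $g$ is a mixture of uniform densities on intervals $(-a,a)$, with mixing measure $\nu_0$, say. By (2), the derivative of $M_{f,n}(1/\lambda)$ is $R(K)/n-\int L_n(a\lambda)\nu_0(da)$. Here

$$L_n(x)=\frac{6}{\pi(1+x^2)(4+x^2)}+\frac{2}{n\pi(4+x^2)}$$

is strictly decreasing on $(0,\infty)$, so the optimal bandwidth is unique for every $n$.

## 3. Limit Behavior of the MISE Around the Optimal Bandwidth

Uniqueness for each $n$ leaves open the possibility that the MISE becomes almost flat as $n$ grows, so that very different bandwidths perform equally well. For a smooth density and a kernel of order two, the usual expansion rules this out, since $M_{f,n}(\rho h_{0,n}(f))/M_{f,n}(h_{0,n}(f))\to(\rho^4+4\rho^{-1})/5$. No such expansion is available for a general bell-shaped density, but the second part of Theorem 2 can take its place.

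**Theorem 4.** *Let $K\in\mathcal E$ be continuous with $\int x^4K(x)dx<\infty$, and let $f$ be bell-shaped with $z_1<z_2$. The following assertions hold as $n\to\infty$.*

(a) *If $h_n\to0$ and $\rho_n=h_n/h_{0,n}(f)$, then*

$$\frac{M_{f,n}(h_n)}{M_{f,n}(h_{0,n}(f))}\ge[1+o(1)]\,\frac{\rho_n+\rho_n^{-1}}2.$$

(b) *If $\{h_n\}_n$ is any positive sequence with $M_{f,n}(h_n)/M_{f,n}(h_{0,n}(f))\to1$, then $h_n/h_{0,n}(f)\to1$.*

(c) *The sequence $\sqrt n\,h_{0,n}(f)$ has a limit in $(0,\infty]$.*

Part (b) can be applied along each sample path. Thus, for these densities and kernels, any data-driven bandwidth $\hat h_n$ such that $M_{f,n}(\hat h_n)/M_{f,n}(h_{0,n}(f))\to1$ almost surely also satisfies $\hat h_n/h_{0,n}(f)\to1$ almost surely. Part (c) sharpens, for this class, the property $nh_{0,n}(f)\to\infty$ proved by Chacón et al. (2007).

The next example shows that the bound in (a) is attained and that the limit in (c) can be finite.

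**Example 2.** Let $f$ be uniform on $(0,1)$ and $K=Q$. Then $g(x)=(1-|x|)_+$, $R(K)=3/5$, $\int|u|K(u)du=3/8$ and $\int|u|(K*K)(u)du=18/35$. Formula (2) gives

$$M_{f,n}(h)=\frac3{5nh}-\frac1n+\frac{33n+72}{140n}\,h,\qquad 0<h\le\frac12.$$

For $n\ge8$ this expression has a stationary point in $(0,1/2]$. By Theorem 1 there is no need to examine larger bandwidths, and

$$h_{0,n}(f)=\Big(\frac{28}{11n+24}\Big)^{1/2},\qquad n\ge8.$$

It follows that $M_{f,n}(\rho h_{0,n}(f))/M_{f,n}(h_{0,n}(f))\to(\rho+\rho^{-1})/2$ for every $\rho>0$.

## 4. Proofs

We begin with Theorem 2. Writing a unimodal function as an integral of indicators of nested intervals is a classical device. Here it is applied to the positive and negative parts of $f'$.

**Proof of Theorem 2.** *Reduction.* The value of $\int f$ plays no role in the convexity of $g(\sqrt s)$ or the concavity of $-g'$, and both properties pass to $\mathcal L_2$ limits of $f$. To see this, note that $f_j\to f$ in $\mathcal L_2$ implies that $g_j=f_j*\bar f_j\to g$ uniformly. If the functions $g_j(\sqrt s)$ are convex, so is $g(\sqrt s)$, and $g_j'\to g'$ outside a countable set. Concave functions that converge on a dense subset of an open interval converge locally uniformly there (Rockafellar (1970, Theorem 10.8)), which takes care of the second property.

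Being integrable and convex in its tails, $f$ increases from zero on $(-\infty,z_1)$ and decreases to zero on $(z_2,\infty)$. It can be unbounded only if $z_1=z_2$. In that case we replace it on $(z_1-\varepsilon,z_1)$ and on $(z_1,z_1+\varepsilon)$ by its tangent lines at $z_1-\varepsilon$ and $z_1+\varepsilon$, respectively. The new function lies between $0$ and $f$, is bounded and bell-shaped, and tends to $f$ in $\mathcal L_2$ as $\varepsilon\to0$. So we may assume that $f$ is bounded.

Choose $m\in[z_1,z_2]$ such that $f$ is nondecreasing on $(-\infty,m)$ and nonincreasing on $(m,\infty)$. Almost everywhere we have $f'=u-v$, where $u,v\ge0$ are integrable and

- $u$ vanishes on $(m,\infty)$, is nondecreasing to the left of $z_1$, and is nonincreasing to its right;
- $v$ vanishes on $(-\infty,m)$, is nondecreasing to the left of $z_2$, and is nonincreasing to its right.

Apart from a possible upward jump at $z_1$ and a possible downward jump at $z_2$, the function $f$ is absolutely continuous. We replace these jumps by linear ramps on $(z_1-\varepsilon,z_1)$ and $(z_2,z_2+\varepsilon)$. This adds a positive constant to $u$ or $v$ on the corresponding interval, preserves the two properties above, and changes $f$ by $O(\sqrt\varepsilon)$ in $\mathcal L_2$. Hence we may assume that $f$ is absolutely continuous.

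*A formula for $g'$.* For $x>0$,

$$2[g(0)-g(x)]=\int[f(y+x)-f(y)]^2dy=\iint(x-|s-t|)_+f'(s)f'(t)\,ds\,dt,$$

and therefore $-2g'(x)=\iint_{|s-t|<x}f'(s)f'(t)\,ds\,dt$.

For $\alpha>0$ let $I_\alpha=\{u>\alpha\}$ and $J_\alpha=\{v>\alpha\}$. Up to null sets, these are two nested families of bounded intervals, and every $I_\alpha$ lies to the left of every $J_\beta$. Their lengths satisfy $\int_0^\infty|I_\alpha|d\alpha=\int u<\infty$ and $\int_0^\infty|J_\alpha|d\alpha=\int v<\infty$. For a symmetric function $F$ of two intervals, taken to be zero if one of them is empty, put

$$\langle F\rangle=\int_0^\infty\!\!\int_0^\infty[F(I_\alpha,I_\beta)+F(J_\alpha,J_\beta)-2F(I_\alpha,J_\beta)]\,d\alpha\,d\beta.$$

Let $\Lambda_x(I,J)$ be the area of $\{(s,t)\in I\times J:|s-t|<x\}$. Since $u$ and $v$ are the integrals of the indicators of their level sets,

$$-2g'(x)=\langle\Lambda_x\rangle.\tag{5}$$

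If $I=(a,b)$ and $J=(c,d)$, two integrations give

$$\Lambda_x(I,J)=W_x(b-c)+W_x(d-a)-W_x(a-c)-W_x(d-b),$$

where $W_x(t)=t^2/2$ for $|t|\le x$ and $W_x(t)=x|t|-x^2/2$ otherwise. With $q_x(t)=\min\{t^2,x^2\}$, the derivative of $W_x(t)/x$ with respect to $x$ is $-q_x(t)/(2x^2)$. Thus

$$\frac{\partial}{\partial x}\frac{\Lambda_x(I,J)}x=-\frac{C_x(I,J)}{2x^2},\tag{6}$$

where

$$C_x(I,J)=q_x(b-c)+q_x(d-a)-q_x(a-c)-q_x(d-b).$$

*Two inequalities.* Let $e_x(I)=|I|$ if $|I|\le x$, and $e_x(I)=0$ otherwise. We claim that

$$C_x(I,J)\ge2e_x(I)e_x(J)\quad\text{if }I\subset J,\tag{7}$$

$$C_x(I,J)\le2e_x(I)e_x(J)\quad\text{if }I\text{ lies to the left of }J.\tag{8}$$

Both rest on the identity $(b-c)^2+(d-a)^2-(a-c)^2-(d-b)^2=2|I||J|$.

In (7) we have $c\le a\le b\le d$. If $|J|\le x$, no term of $C_x$ is truncated and equality holds. If $|J|>x$, the right side is zero, while $q_x(b-c)\ge q_x(a-c)$ and $q_x(d-a)\ge q_x(d-b)$.

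In (8) we have $a\le b\le c\le d$. If $c-a>x$, then $q_x(d-a)=q_x(c-a)$, so $C_x=q_x(c-b)-q_x(d-b)\le0$. If $d-b>x$, then in the same way $C_x=q_x(c-b)-q_x(c-a)\le0$. In the remaining case both intervals have length at most $x$ and only the term $q_x(d-a)$ can be truncated, so $C_x\le2|I||J|$. This proves the claim.

*Conclusion.* As $\Lambda_x(I,J)$ is nondecreasing in $x$ and bounded by $|I||J|$, the total variation of $\Lambda_x(I,J)/x$ on $[x_1,\infty)$ is at most $2|I||J|/x_1$. Fubini's Theorem therefore applies to (5) and (6), and for $0<x_1<x_2$ it gives

$$\frac{g'(x_2)}{x_2}-\frac{g'(x_1)}{x_1}=\int_{x_1}^{x_2}\frac{\langle C_x\rangle}{4x^2}dx.$$

By (7) and (8), for almost every $x$,

$$\langle C_x\rangle\ge2\Big[\int_0^\infty e_x(I_\alpha)d\alpha-\int_0^\infty e_x(J_\alpha)d\alpha\Big]^2\ge0.$$

Hence $g'(x)/x$ is nondecreasing, which means that $g(\sqrt s)$ is convex.

For the second assertion we return to (5). If $I\subset J$, then

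$$\Lambda_x(I,J)=\int_I[\min\{x,s-c\}+\min\{x,d-s\}]ds$$

is concave in $x$. If $I=I_\alpha$ and $J=J_\beta$, the derivative of $\Lambda_x(I,J)$ is $|(I+x)\cap J|$. Its graph is a symmetric trapezoid over $[c-b,d-a]$, so it is nondecreasing for $0<x\le(d-a)/2$. Since $a\le z_1$ and $d\ge z_2$, the function $\Lambda_x(I_\alpha,J_\beta)$ is convex on $(0,(z_2-z_1)/2)$. All three terms of $\langle\Lambda_x\rangle$, taken with their signs, are thus concave on this interval. $\square$

Next we turn to the kernel. For an even, bounded, continuous and integrable function $\psi$, define

$$A\psi(y)=\frac3{y^3}\int_0^yu^2\psi(u)du=3\int_0^1t^2\psi(yt)dt,\qquad y>0.\tag{9}$$

This function is bounded and continuous, and it tends to $\psi(0)$ as $y\to0$ and to zero as $y\to\infty$. The function $L$ is in general neither positive nor monotone, but the average (9) restores both properties.

**Lemma 1.** *If $K\in\mathcal E$ is continuous, then $AK$ is strictly decreasing, and $AL$ is nonincreasing and nonnegative.*

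**Proof.** The function $K(\sqrt s)$ is convex and tends to zero, so it is strictly decreasing as long as it is positive. The assertion on $AK$ follows from the last expression in (9).

Write $K=\int Q_b\,\kappa(db)$ as in (4). Then

$$L=\iint L_{b,c}\,\kappa(db)\kappa(dc),\qquad L_{b,c}=Q_b+Q_c-Q_b*Q_c.$$

It is enough to show that $AL_{b,c}$ is nonincreasing when $b\le c$, since its limit at infinity is zero.

Let $\theta(u)=(u^2-c^2)_+$, so that $Q_c(u)=3[c^2-u^2+\theta(u)]/(4c^3)$ for all $u$. As $Q_b$ has variance $b^2/5$,

$$L_{b,c}(u)=Q_b(u)+\frac3{4c^3}\Big[\frac{b^2}5-(Q_b*\theta)(u)\Big],\qquad0\le u\le c.$$

The function $Q_b*\theta$ is even and convex, hence nondecreasing on $[0,\infty)$. So $L_{b,c}$ is nonincreasing on $[0,c]$, and by (9) so is $AL_{b,c}$.

For $u\ge c$ we have $L_{b,c}(u)=-(Q_b*Q_c)(u)$. Also $\int_0^\infty u^2L_{b,c}(u)du=0$, because variances add under convolution. Therefore

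$$AL_{b,c}(y)=\frac3{y^3}\int_y^\infty u^2(Q_b*Q_c)(u)du,\qquad y\ge c,$$

and this is nonincreasing too. $\square$

**Proof of Theorem 1.** By Theorem 2 we may assume that $g=\int Q_a\,\nu(da)$. For $\psi$ as in (9),

$$\int\psi(u)Q_a(u/\lambda)du=\frac3{2a}\int_0^{a\lambda}\Big(1-\frac{u^2}{a^2\lambda^2}\Big)\psi(u)du=\int_0^\lambda A\psi(at)dt,$$

as one checks by differentiating with respect to $\lambda$. Integration with respect to $\nu$ gives

$$\int\psi(u)g(u/\lambda)du=\int_0^\lambda D_\psi(t)dt,\qquad D_\psi(t)=\int A\psi(at)\,\nu(da).\tag{10}$$

The function $D_\psi$ is continuous, with limits $\psi(0)$ at zero and $0$ at infinity. From (2) and (10),

$$n\frac{d}{d\lambda}M_{f,n}(1/\lambda)=R(K)-2D_K(\lambda)-(n-1)D_L(\lambda).\tag{11}$$

By Lemma 1 the right side is strictly increasing. Its limits are $n[R(K)-2K(0)]<0$ at zero and $R(K)>0$ at infinity, so it has exactly one zero. This proves (a).

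For (b), the last expression in (3) shows that $B_f(h)\to0$ as $h\to0$. It also shows that $B_f(h)>0$ for all $h>0$, because $\varphi_K(t)<1$ for $t\ne0$. By (3) and (10), the derivative of $B_f(1/\lambda)$ is $-D_L(\lambda)$, where $D_L$ is nonnegative and nonincreasing. If $D_L$ vanished at some point, $B_f$ would be constant, and thus zero, for all small $h$. Hence $D_L>0$ everywhere. The right side of (11) is then strictly decreasing in $n$, so its zero $1/h_{0,n}(f)$ is strictly increasing in $n$. $\square$

All three counterexamples come from the following lemma.

**Lemma 2.** *Let $\Phi,\Phi_1,\Phi_2,\ldots$ be continuous functions on $[0,1]\times[0,\infty)$ with these properties.*

(i) *There are constants $c,C>0$ such that $\Phi_j(\varepsilon,\lambda)\ge c\lambda-C$ for all $j$, $\varepsilon$ and $\lambda$.*

(ii) *If $(\varepsilon_j,\lambda_j)\to(\varepsilon,\lambda)$, then $\liminf_j\Phi_j(\varepsilon_j,\lambda_j)\ge\Phi(\varepsilon,\lambda)$. If also $\lambda>0$, then $\Phi_j(\varepsilon_j,\lambda_j)\to\Phi(\varepsilon,\lambda)$.*

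(iii) *For some $l>0$, $\Phi(\varepsilon,\lambda)>\Phi(\varepsilon,0)$ for all $\varepsilon$ and all $\lambda\in(0,l]$. Zero is the only minimizer of $\Phi(0,\cdot)$, and it is not a minimizer of $\Phi(1,\cdot)$.*

*Then, given $\rho>1$, for every large $j$ there is an $\varepsilon$ such that $\Phi_j(\varepsilon,\cdot)$ has one global minimizer in $[0,l/\rho]$ and another in $[l,\infty)$.*

**Proof.** Minimizers exist by (i). Suppose that $\lambda_j$ minimizes $\Phi_j(\varepsilon_j,\cdot)$ and that $\varepsilon_j\to\varepsilon$ along a subsequence. Along it, $\Phi_j(\varepsilon_j,1)$ is bounded by (ii), so $\lambda_j$ is bounded by (i). By (ii) again, each limit point $\lambda$ satisfies $\Phi(\varepsilon,\lambda)\le\Phi(\varepsilon,\lambda')$ for all $\lambda'>0$, and by continuity it minimizes $\Phi(\varepsilon,\cdot)$.

It follows from (iii) that, for large $j$, none of the functions $\Phi_j(\varepsilon,\cdot)$ has a minimizer in $[l/\rho,l]$. Moreover, the minimizers lie below this interval for $\varepsilon=0$ and above it for $\varepsilon=1$. Consider the set of $\varepsilon$ for which there is a minimizer in $[0,l/\rho]$, and the set for which there is one in $[l,\infty)$. Both are nonempty, both are closed by continuity and (i), and together they cover $[0,1]$. Hence they intersect. $\square$

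**Proof of Theorem 3.** Put $m_{f,n}(\lambda)=M_{f,n}(1/\lambda)$ for $\lambda>0$, and $m_{f,n}(0)=R(f)$. By the result quoted after (1), $m_{f,n}$ is continuous on $[0,\infty)$ and zero is never a minimizer. By (2), if $f$ converges in $\mathcal L_2$, then $m_{f,n}$ converges uniformly, because $g$ does.

*Parts* (a) *and* (b). Let $k=1$ in (a) and $k=2$ in (b). We add fine ripples to the standard normal density $f_0$, in the spirit of the claw densities of Marron and Wand (1992), but keep them too small to change the sign of the $k$th derivative. Take an infinitely differentiable $w\not\equiv0$ supported in $[1/4,3/4]$ and, for $T\ge1$ and $\varepsilon\in[0,1]$, set

$$v_T(x)=\frac1T\frac{d}{dx}\Big[\frac{w(x)}x\sin\frac{Tx^2}2\Big],\qquad f_{T,\varepsilon}=f_0+\varepsilon T^{-k}v_T.$$

Then $\int v_T=0$, $v_T(x)=w(x)\cos(Tx^2/2)+O(T^{-1})$ uniformly, and $\sup|v_T^{(k)}|=O(T^k)$. On $[1/4,3/4]$ the functions $f_0$, $-f_0'$ and $-f_0''$ are positive and bounded away from zero. After multiplying $w$ by a small constant, every $f_{T,\varepsilon}$ is therefore a positive density whose $k$th derivative is negative on this interval. It is unimodal if $k=1$, and bell-shaped and log-concave if $k=2$.

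The measure $\mu_T(dt)=(2\pi)^{-1}T|\varphi_{v_T}(Tt)|^2dt$ has Fourier transform $y\mapsto\int v_T(x)v_T(x+y/T)dx$. By the product formula for cosines and the Riemann-Lebesgue Lemma, this converges as $T\to\infty$ to

$$\chi(y)=\frac12\int w(x)^2\cos(xy)dx.$$

By Lévy's Continuity Theorem, $\mu_T$ converges weakly to $\mu(dt)=\frac14w(|t|)^2dt$. Define

$$\Psi(\lambda)=\int[1-\varphi_K(t/\lambda)]^2\mu(dt)\quad\text{for }\lambda>0,\qquad\Psi(0)=\mu(\mathbb R).$$

This function is continuous on $[0,\infty)$ and tends to zero at infinity. The density of $\mu$ is smooth and vanishes at the origin, so $\chi$ is integrable and $\int\chi=0$. As $L$ is bounded and continuous at zero,

$$\Psi(0)-\Psi(\lambda)=\int\varphi_L(t/\lambda)\mu(dt)=\lambda\int L(\lambda y)\chi(y)dy=o(\lambda)\quad\text{as }\lambda\to0.\tag{12}$$

Fix $\tau>0$ so small that zero does not minimize $\Psi(\lambda)+\tau\lambda$. By (12), the function $\Phi(\varepsilon,\lambda)=\varepsilon^2\Psi(\lambda)+\tau\lambda$ satisfies (iii) of Lemma 2.

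For large $n$, define $T$ by $T^{2k+1}=\tau n/R(K)$, and put $\Phi_n(\varepsilon,\lambda)=T^{2k}m_{f_{T,\varepsilon},n}(T\lambda)$. By (2) and (3), uniformly in $\varepsilon$ and $\lambda$,

$$\Phi_n(\varepsilon,\lambda)=\frac T{2\pi}\int[1-\varphi_K(t/\lambda)]^2\,\big|T^k\varphi_{f_0}(Tt)+\varepsilon\varphi_{v_T}(Tt)\big|^2dt+\tau\lambda+O(T^{-1}),$$

where the first factor of the integrand is read as $1$ if $\lambda=0$. This gives (i).

To check (ii), let $(\varepsilon_n,\lambda_n)\to(\varepsilon,\lambda)$, and suppose first that $\lambda>0$. The assumption on $\varphi_K$ and dominated convergence give $B_{f_0}(h)=o(h^{2k})$ as $h\to0$. So, by the triangle inequality in $\mathcal L_2$, the term containing $\varphi_{f_0}$ can be dropped. Since $\varphi_K(t/\lambda_n)\to\varphi_K(t/\lambda)$ uniformly in $t$ and $\mu_T\to\mu$ weakly, the integral term tends to $\varepsilon^2\Psi(\lambda)$.

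If $\lambda=0$, we bound the integral from below by restricting it to $|t|>1/8$. On this set the first factor tends uniformly to $1$, the contribution of $\varphi_{f_0}$ is exponentially small, and the mass of $\mu_T$ tends to $\mu(\mathbb R)$. The lower limit is thus at least $\varepsilon^2\Psi(0)$. Hence (ii) holds, and Lemma 2 proves (a) and (b).

*Part* (c). Fix $n\ge2$. We have

$$R(K)-(K*K)(u)=\frac1{2\pi}\int\varphi_K(t)^2(1-\cos ut)dt,$$

and by Fatou's Lemma this is at least a positive multiple of $u^2$ for small $u$. Since $K(u)-K(0)=o(u^2)$, there are $c,u_0>0$ such that $L_n(u)-L_n(0)\ge cu^2$ for $|u|\le u_0$.

Let $\ell(x)=e^{-|x|}/2$, let $U$ have density $\ell*\ell$, and put $G(\lambda)=E[L_n(\lambda U)]$. This function is continuous. As $L_n$ is bounded and $U$ has exponentially decreasing tails, $G(\lambda_1)>G(0)$ for some small $\lambda_1>0$. By (1), $G(0)=L_n(0)>R(K)/n$. We can therefore choose $\eta\in(0,1)$ with

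$$\eta^2G(0)<R(K)/n<\eta^2G(\lambda_1).\tag{13}$$

Consider the densities

$$f_{j,\varepsilon}(x)=\varepsilon\eta\,\ell(x)+(1-\varepsilon\eta)\,\ell(x/j)/j.$$

They are convex on each side of the origin, hence bell-shaped. The second summand tends to zero in $\mathcal L_2$ as $j\to\infty$, uniformly in $\varepsilon$. By (2), the functions $\Phi_j(\varepsilon,\lambda)=m_{f_{j,\varepsilon},n}(\lambda)-R(f_{j,\varepsilon})$ satisfy (i) and converge uniformly to

$$\Phi(\varepsilon,\lambda)=\lambda\,[R(K)/n-\varepsilon^2\eta^2G(\lambda)].$$

This gives (ii), and (iii) follows from (13). Lemma 2 completes the proof. $\square$

**Proof of Theorem 4.** We first show that, as $h\to0$, $B_f(h)$ is equivalent to a function that is convex in $h$ itself. Let $\delta=(z_2-z_1)/4$. By Theorem 2, $-g'$ is nonnegative and concave on $(0,2\delta)$. Let $\gamma$ be equal to $-g'$ on $(0,\delta]$, and continue it beyond $\delta$ along a tangent line. Then $\gamma$ is concave on $(0,\infty)$ and $|\gamma(x)|\le C(1+x)$ for some constant $C$. Put

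$$\Gamma(x)=\int_0^x\gamma(t)dt,\qquad\tilde B(h)=2\int_0^\infty L(u)\Gamma(hu)du.$$

The difference between $\Gamma(x)$ and $g(0)-g(x)$ vanishes on $[0,\delta]$ and is bounded by a multiple of $x^4$ on $(\delta,\infty)$. Since $\int u^4|L(u)|du<\infty$, it follows from (3) that $B_f(h)-\tilde B(h)=o(h^4)$. On the other hand, Fatou's Lemma applied to the last expression in (3) gives $\liminf_{h\to0}B_f(h)/h^4>0$. Hence

$$B_f(h)/\tilde B(h)\to1\quad\text{as }h\to0.\tag{14}$$

The function $\tilde B$ is continuously differentiable and, for $0<h_1<h_2$,

$$\tilde B'(h_2)-\tilde B'(h_1)=2\int_0^\infty u^2L(u)\,\sigma(u)du,\qquad\sigma(u)=\frac{\gamma(h_2u)-\gamma(h_1u)}u.\tag{15}$$

Here $\sigma(u)$ is $h_2-h_1$ times the slope of $\gamma$ over $[h_1u,h_2u]$, so it is nonincreasing. By Lemma 1, $\int_0^yu^2L(u)du\ge0$ for every $y$, and the integral is zero for $y=\infty$. A bounded nonincreasing function is a constant plus a nonnegative mixture of indicators of intervals $(0,y)$, so its integral against $u^2L(u)$ is nonnegative. Truncating $\sigma$ and using dominated convergence, we see that (15) is nonnegative. Thus $\tilde B$ is convex. Since $\tilde B(0)=0$, and $\tilde B$ is positive near zero by (14),

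$$0<\tilde B(h)\le h\tilde B'(h),\qquad h>0.\tag{16}$$

Now let $\tilde M_n(h)=\tilde B(h)+R(K)/(nh)$. By (2), (14) and the bound $R(K_h*f)\le R(f)$,

$$M_{f,n}(h_n)/\tilde M_n(h_n)\to1\quad\text{whenever }h_n\to0.\tag{17}$$

The function $h^2\tilde B'(h)$ increases strictly and continuously from $0$ to $\infty$. Let $t_n$ be the point where it equals $R(K)/n$, and put $V_n=R(K)/(nt_n)=t_n\tilde B'(t_n)$. Then $t_n$ decreases to zero, $V_n\to0$, and (16) gives $\tilde M_n(t_n)\le2V_n$. By convexity, $\tilde B(\rho t_n)\ge\tilde B(t_n)+(\rho-1)V_n$ for every $\rho>0$. Therefore

$$\tilde M_n(\rho t_n)\ge\tilde M_n(t_n)+(\rho+\rho^{-1}-2)V_n\ge\frac{\rho+\rho^{-1}}2\,\tilde M_n(t_n).\tag{18}$$

We saw in the proof of Theorem 1 that $B_f$ is positive and increasing, so $M_{f,n}(h_n)\to0$ implies $h_n\to0$. In particular $h_{0,n}(f)\to0$, because $M_{f,n}(h_{0,n}(f))\le M_{f,n}(t_n)\to0$. The same inequality, combined with (17) and (18), forces $h_{0,n}(f)/t_n\to1$.

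Part (a) now follows from (17) and (18) with $\rho=h_n/t_n$. In part (b) we have $M_{f,n}(h_n)\to0$, so $h_n\to0$ and (a) applies. Finally, $nt_n^2=R(K)/\tilde B'(t_n)$ is positive and nondecreasing in $n$, which proves (c). $\square$
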